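# Completeness and Exact Simulation with Isotropic Graph-based Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks whose filters are polynomials of a grid Laplacian respect the isometries of the grid by construction. Their filters have no orientation, which is commonly regarded as a loss of expressive power. We determine this loss for zero-padded images, on every connected translation-invariant graph of finite range and in every dimension $d\ge2$. First, one spectral layer followed by the mean absolute value is a complete invariant: its outputs determine any nonnegative image up to a graph isometry. Second, every invariant or equivariant map of images of diameter $n$ that is computed by an unconstrained ReLU network of depth $D$ and width $K$ is computed *exactly* by a Laplacian ReLU network of depth $D+O(1)$, with $O(K)$ channels and receptive radius $O(n)$. Third, this radius has the optimal order. On $n\times n$ images, no isotropic network of radius below $n/8$ can reproduce even one pooled layer of oriented three-tap filters.

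## 1 Introduction

Convolutional networks handle translations of an image well, but they must usually learn rotations and reflections from examples. Group-convolutional networks [3] avoid this by carrying a copy of each feature for every orientation. Khasanova and Frossard [1] took a different route with TIGraNet. They treat the image as a signal on a grid graph, filter it with polynomials of the Laplacian, and pass only global statistics of the responses to the classifier. They prove that these filters commute with graph isometries, and they observe good accuracy on transformed images.

Invariance is useful only if the representation keeps the rest of the information, and there are reasons to doubt that it does. A planar filter of radius $M$ has of the order of $M^2$ parameters, while a Laplacian polynomial has $M+1$. Such a filter cannot prefer horizontal edges to vertical ones, and the statistics discard all positions. Isotropy is therefore often presented as the main weakness of graph convolution [5], although experiments suggest that it may cost little [4].

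In this paper we answer this question on pixel grids with three results.

- **Completeness (Theorem 1).** The numbers $\|h(\mathcal L)y\|_1$, for polynomials $h$, determine a nonnegative image $y$ up to a graph isometry. This is a converse to the equivariance theorem of [1]. It makes TIGraNet universal with one spectral layer.
- **Exact simulation (Theorem 2).** With ReLU activations, Laplacian networks reproduce every invariant or equivariant ReLU network. They need a constant number of additional layers, a proportional width and polynomially bounded additional weights. No genericity is assumed, so symmetric images are included.
- **Optimal receptive field (Theorem 3).** The simulation uses a receptive field proportional to the image diameter, and this is necessary even for a very simple local feature.

Both positive results rest on one property of graph filters. A Laplacian polynomial of degree $O(n)$ can have a kernel that agrees, on a window of radius $n$ and to all orders in $1/n$, with a polynomial in the pixel coordinates. The pixels around the image can then measure its moments.

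## 2 Related work

We review first the expressive power of invariant architectures and then that of networks on graphs.

### 2.1 Universality of transformation-invariant networks

The standard universality theorems use features that carry an orientation. Yarotsky [6] treats planar rigid motions with features that transform nontrivially under rotation, and Ravanbakhsh [7] uses hidden layers indexed by the group. The closest predecessor of Theorem 2 is due to Petersen and Voigtlaender [8], who convert fully-connected networks into convolutional ones of comparable size. Their filters are arbitrary functions on a group, so one filter can read one prescribed pixel. Laplacian filters lack this operation. Pacini et al. [9] show that invariant networks are universal subject to their separation relation, which must then be determined for each architecture.

For point clouds, message passing with distances is incomplete in space [10] and complete in the plane [11]. Dym et al. [12] recently obtained completeness in space using vector features. As in [11], we use distances to the barycenter. Evaluating a network on a few poses of its input is the idea of frame averaging [13], and blending poses continuously is the idea of weighted frames [14]. In those works the poses are computed and applied outside the network. Here the isotropic layers have to do both.

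### 2.2 Expressive power of graph filters

The networks of Theorem 2 are those of Defferrard et al. [2]. Their separation power is bounded by color refinement [15]. On the square grid, the stable colorings with finitely many colors need not come from symmetries [16]. The limitations of *linear* spectral filters on periodic lattices are quantified in [17]. Directional graph networks [18] recover oriented filters by supplying vector fields to the network. We use no such input, and all our features are scalar.

## 3 Graph signal processing elements

Let $d\ge2$. Let $w:\mathbb Z^d\to[0,1]$ be even, with total mass one and a finite support $S\not\ni0$ that generates $\mathbb Z^d$. We join pixels $x,x'$ with weight $w(x-x')$. This includes the 4-nn and 8-nn grids of [1], hexagonal grids and voxel grids. We put $Py=w*y$, so that the normalized Laplacian is $\mathcal L=I-P$.

An *image* is a finitely supported function $y:\mathbb Z^d\to\mathbb R$, that is, a picture padded with zeros. A *filter* is a polynomial in $\mathcal L$. It acts by convolution with a finitely supported kernel.

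Let $W\subset GL_d(\mathbb Z)$ be the finite group of linear maps that permute $S$ and preserve $w$. The group $\mathcal G$ of *graph isometries* consists of the maps $x\mapsto Ax+t$ with $A\in W$ and $t\in\mathbb Z^d$. For the grids of [1], it is generated by integer translations, quarter turns and reflections. Filters commute with $y\mapsto y\circ g$ for $g\in\mathcal G$, and their kernels are $W$-invariant, hence even. We call $y$ and $y\circ g$ *congruent*.

We measure positions with the inner product
$$\langle x,x'\rangle=x^T\Sigma^{-1}x',\qquad \Sigma=\sum_s w(s)ss^T,$$
and its norm $|x|$. The group $\mathcal G$ preserves these distances, and
$$\sum_s w(s)|s|^2=d,\qquad \sum_s w(s)\langle v,s\rangle^2=|v|^2.\tag{1}$$
The standard product and norm are written $x\cdot\xi$ and $\|\xi\|$.

The symbol of $P$ is $\sum_s w(s)\cos(s\cdot\xi)=\cos\theta(\xi)$, where $\theta(\xi)\in[0,\pi]$. On the torus, $\theta$ vanishes only at $0$. Near $0$, Taylor's formula gives $\theta(\xi)^2=\xi^T\Sigma(\xi)\xi$, with $\Sigma(\xi)$ symmetric, even and analytic, and $\Sigma(0)=\Sigma$. Let $\psi$ be the local inverse of $\xi\mapsto\Sigma(\xi)^{1/2}\xi$. It is odd and analytic, and
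$$\theta(\psi(\eta))=\|\eta\|,\qquad D\psi(0)=\Sigma^{-1/2}.\tag{2}$$
We also use the even function $\varrho=\det D\psi/\det D\psi(0)$.

The notation $O(M^{-\infty})$ means $O(M^{-k})$ for every $k$. Constants may depend on $w$.

## 4 Graph-based convolutional network

An *isotropic network* is a composition of spectral convolutional layers
$$z'_i=\Big(\sum_k h_{ik}(\mathcal L)z_k+\beta_i\Big)_+,$$
with polynomials $h_{ik}$ and real biases $\beta_i$. For an equivariant output, we take a linear combination of the last channels. For an invariant output, a *statistical layer* computes the sums $\sum_x|z_i(x)|$ of finitely supported channels, and fully-connected ReLU layers follow. Up to normalization, these sums are the statistics $\mu_{i,0}$ of [1].

The *depth* is the number of layers, and the *width* is the largest number of channels or units in a layer. The *reach* is the sum over the layers of the largest filter degree. The *weights* are the biases, the fully-connected parameters, and the filter coefficients in the Chebyshev basis $T_t(P)$.

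Filters of degree zero implement any ReLU network pixel by pixel. In particular, they compute minima, maxima and absolute values, and they carry channels forward unchanged.

## 5 Polynomial kernels of graph filters

For $j\ge0$, define
$$a_j(x)=(-\Delta_\eta)^j\big[e^{ix\cdot\psi(\eta)}\varrho(\eta)\big]_{\eta=0}.\tag{3}$$
By (2), this is a polynomial with leading form $|x|^{2j}$. Since $\psi$ is odd and $\varrho$ is even, it is real, and
$$a_0=1,\qquad a_1(x)=|x|^2+\text{const}.$$
We realize these polynomials as kernels by superposing discrete waves, in the spirit of the finite propagation method of [19].

**Lemma 1.** *There is $\varepsilon>0$ with the following property. For fixed $j$ and every integer $M\ge1$, there is a filter of degree at most $M$, with Chebyshev coefficients $O(M^{2j+d})$, whose kernel satisfies*
$$\kappa_j^M(x)=a_j(x)+O(M^{-\infty})$$
*uniformly for pixels $|x|\le\varepsilon M$. In particular, $a_j$ is $W$-invariant.*

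*Proof of Lemma 1.* Let $\beta$ be smooth and radial, equal to $1$ for $\|z\|\le1/2$ and to $0$ for $\|z\|\ge1$. Put
$$f(z)=\|z\|^{2j}\beta(z/M),\qquad r(t)=\int_{\mathbb R^{d-1}}f(t,z')\,dz'.$$
We take the filter $\sqrt{\det\Sigma}\,\sum_{|t|\le M}r(t)T_{|t|}(P)$, which has the stated degree and coefficient bound. By Poisson summation, its symbol is
$$\sqrt{\det\Sigma}\,\sum_{l\in\mathbb Z}\hat f\big((\theta(\xi)+2\pi l)e_1\big).$$

The Fourier transform $\hat f$ is radial, and $|\hat f(\eta)|\le C_kM^{2j+d}(1+M\|\eta\|)^{-k}$ for every $k$. Hence the terms $l\ne0$ contribute $O(M^{-\infty})$. So does the term $l=0$ outside any fixed neighborhood of $\xi=0$. Substituting $\xi=\psi(\eta)$, we obtain, up to $O(M^{-\infty})$,
$$\kappa_j^M(x)=(2\pi)^{-d}\int\hat f\,g_x=(2\pi)^{-d}\int f\,\hat g_x,$$
where $g_x$ is $e^{ix\cdot\psi}\varrho$ times a fixed smooth cutoff equal to $1$ near $0$.

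Let $|x|\le\varepsilon M$ and $\|z\|\ge M/2$, with $\varepsilon$ small. The phase $x\cdot\psi(\eta)-z\cdot\eta$ then has gradient of norm at least $\|z\|/2$, and its derivatives are $O(\|z\|)$. Repeated integration by parts gives $\hat g_x(z)=O(\|z\|^{-\infty})$ uniformly. We may therefore replace $f(z)$ by $\|z\|^{2j}$ at a cost $O(M^{-\infty})$. Fourier inversion now gives $(-\Delta)^jg_x(0)=a_j(x)$. ∎

**Lemma 2.** *Let $B$ be a translate of $\{0,\dots,2J\}^d$. The span of the polynomials $a_j(\cdot-b)$, with $j\le J$ and $b\in B$, contains all polynomials of degree at most $J$.*

*Proof of Lemma 2.* By Lagrange interpolation in $b$, the span contains all real translates of $a_j$, and hence all its derivatives. In orthonormal coordinates, $|x|^{2j}$ is a positive multiple of $\int_{|\omega|=1}\langle x,\omega\rangle^{2j}d\omega$. For a nonzero form $f$ of degree $j$, the number $f(\partial)^2|x|^{2j}$ is thus a positive multiple of $\int f^2d\omega$. The map $f\mapsto f(\partial)|x|^{2j}$ on forms of degree $j$ is therefore injective, hence surjective. So every form of degree $j\le J$ is the leading form of an element of the span. We conclude by induction on the degree. ∎

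## 6 Completeness of the statistical layer

In this section we use a single spectral layer and no nonlinearity other than the absolute value of the statistical layer.

**Theorem 1.** *Let $y,y'$ be images with $\sum_xy(x)\ne0$. Then*
$$\|h(\mathcal L)y\|_1=\|h(\mathcal L)y'\|_1\quad\text{for all polynomials }h$$
*if and only if $y=\pm\,y'\circ g$ for some $g\in\mathcal G$.*

We first show that the filter responses at a pixel almost determine its position. We then show that a matching between the pixels of two images must come from a graph isometry.

### 6.1 Filter responses as coordinates

Assume that $\sum y>0$, and put
$$p_j(x)=\sum_zy(z)a_j(x-z),\qquad Y(u)=\sum_zy(z)e^{-z\cdot u},\qquad \check w(u)=\sum_sw(s)e^{s\cdot u}.$$
The function $\check w$ has positive definite Hessian and superlinear growth. Its gradient is therefore an analytic diffeomorphism of $\mathbb R^d$, and it fixes $0$.

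The map $\psi_*(\eta)=-i\psi(i\eta)$ is real. By (2), it sends a small sphere $\|\eta\|=\tau$ onto the strictly convex surface $\Gamma_\tau=\{\check w=\cosh\tau\}$. Equation (3) reads
$$a_j(x)=\Delta_\eta^j\big[e^{x\cdot\psi_*(\eta)}\varrho(i\eta)\big]_{\eta=0}.$$
Pizzetti's expansion of a spherical mean in powers of the Laplacian gives
$$Z_\tau(x):=\int_{\Gamma_\tau}e^{x\cdot u}Y(u)\,d\nu_\tau(u)=\sum_{j\ge0}c_j\tau^{2j}p_j(x).\tag{4}$$
Here the $c_j>0$ depend only on $d$, and $\nu_\tau$ is a positive measure with support $\Gamma_\tau$ that does not depend on $y$. The integrand is holomorphic in $\eta$ on a ball independent of $x$. Hence (4) holds for all small $\tau$, locally uniformly in $x\in\mathbb C^d$. We take $\tau$ small enough that $Y>0$ on $\Gamma_\tau$.

**Lemma 3.** *At some $x\in\mathbb R^d$, the gradients $\nabla p_j(x)$ span $\mathbb R^d$.*

*Proof of Lemma 3.* Suppose not. By (4), for every $x$ there is a unit vector $X(x)$ orthogonal to $\nabla\log Z_\tau(x)$ for all small $\tau$.

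Choose a small $u_1$ whose coordinates are linearly independent over $\mathbb Q$. Put $\omega=\nabla\check w(u_1)$, and define $u_t$ by $\nabla\check w(u_t)=t\omega$. For $t$ near $1$, the point $u_t$ is the unique maximizer of $\omega\cdot u$ on the surface $\Gamma_\tau$ that contains it. The vector $\nabla\log Z_\tau(R\omega)$ is the mean of a probability measure proportional to $e^{R\omega\cdot u}Y\,d\nu_\tau$, so it tends to $u_t$ as $R\to\infty$. A limit point $X\ne0$ of $X(R\omega)$ thus satisfies $X\cdot u_t=0$ for all $t$ near $1$.

We finish with the classical residue argument for logarithms of algebraic functions. The functions $\zeta_l(t)=\exp(u_{t,l})$ form a nondegenerate solution of
$$\sum_sw(s)\,s\,\zeta^s=t\omega,$$
so they are algebraic in $t$. They are meromorphic on a common compact Riemann surface, on which $\sum_lX_l\,d\zeta_l/\zeta_l=0$. Taking residues shows that $X$ is orthogonal to the integer vector $(\operatorname{ord}\zeta_l)_l$ at every point.

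Some nonzero $k\in\mathbb Z^d$ is then also orthogonal to all these vectors. The function $\zeta^k$ has no zeros or poles, so it is constant. Hence $k\cdot u_1=k\cdot u_0=0$, which contradicts the choice of $u_1$. ∎

### 6.2 Recovery of the isometry

We use Hilbert's irreducibility theorem in the following form, due to S. D. Cohen [20, Theorem 3.4.4]. Let $V$ be an absolutely irreducible variety over $\mathbb Q$. If a $\mathbb Q$-morphism $V\to\mathbb A^d$ is not dominant, or is generically finite of degree at least two, then the image of $V(\mathbb Q)$ meets $\mathbb Z^d$ in a set of density zero.

*Proof of Theorem 1.* The "if" part follows from equivariance. For the converse we may assume that $\sum y>0$.

**Matching the pixels.** Let $v_M(x)=(P^ky(x))_{0\le k\le M}$, and define $v'_M$ from $y'$ in the same way. By hypothesis,
$$\sum_x|\alpha\cdot v_M(x)|=\sum_x|\alpha\cdot v'_M(x)|\qquad(\alpha\in\mathbb R^{M+1}).$$
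Each side is nondifferentiable exactly on the hyperplanes orthogonal to its nonzero vectors. So every nonzero $v_M(x)$ is proportional to a nonzero $v'_M(x')$.

Fix $x$. By Lemma 1 with $j=0$, we have $v_M(x)\ne0$ for large $M$. The sets of matching pixels $x'$ are then finite, nonempty and decreasing in $M$. Hence there are a pixel $f(x)$ and a number $\lambda\neq0$ such that
$$h(\mathcal L)y(x)=\lambda\,h(\mathcal L)y'(f(x))\quad\text{for all }h.$$
Lemma 1 gives $\sum y=\lambda\sum y'$, so $\lambda$ does not depend on $x$. Let $p'_j$ and $Z'_\tau$ be associated with the image $\lambda y'$. Using Lemma 1 again, we get
$$p_j(x)=p'_j(f(x))\qquad(x\in\mathbb Z^d,\ j\ge0).\tag{5}$$
The case $j=1$ says that, for fixed points $c,c'$,
$$|f(x)-c'|^2=|x-c|^2+\text{const}.\tag{6}$$

**The matching is rational on a large set.** By Lemma 3, some $d$ of the $p_j$ form a dominant map $\mathbb C^d\to\mathbb C^d$. The corresponding $p'_j$, like any polynomial map $\mathbb C^d\to\mathbb C^d$, have finite fibers over a dense Zariski open set. By (5), the Zariski closure of the graph of $f$ therefore has finite fibers over generic $x$.

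Each irreducible component of this closure has dense rational points, so it is defined over $\mathbb Q$. The rational points of these finitely many components project onto a set containing $\mathbb Z^d$. By Hilbert's theorem, one component projects with degree one. Thus $f$ agrees with a rational map $F\in\mathbb Q(x)^d$ on a set $E\subset\mathbb Z^d$ of positive upper density.

**The rational map is affine.** Write a coordinate of $F$ as $U/V$, with coprime integer polynomials. Suppose that $V$ is nonconstant, say in $x_1$. Bézout's identity gives integer polynomials $U',V',r$ with
$$UU'+VV'=r(x_2,\dots,x_d)\ne0.$$
For $x\in E$, the integer $V(x)$ divides $r(x_2,\dots,x_d)$. Consider a box of side $R$ about the origin, and discard the points where $r$ or the leading coefficient of $V$ in $x_1$ vanishes. The divisor bound leaves $O(R^{1/2})$ values of $x_1$ for each $(x_2,\dots,x_d)$. Then $E$ has density zero, a contradiction.

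So $F$ is polynomial. Since $E$ is Zariski dense, (5) and (6) hold identically with $F$ in place of $f$. Equation (6) forces $F(x)=Ax+t$ with $A$ invertible.

**The affine map is a graph isometry.** By (4) and (5), $Z_\tau(x)=Z'_\tau(Ax+t)$ for all real $x$ and small $\tau$. The two sides are Laplace transforms of positive measures with supports $\Gamma_\tau$ and $A^T\Gamma_\tau$. These supports must agree, so $\check w\circ A^T=\check w$ near $0$. Linear independence of exponentials gives $A\in W$. Since $F$ takes integer values on $E$, we have $t\in\mathbb Z^d$, and $F\in\mathcal G$.

The $a_j$ are $W$-invariant, so (5) now says that $a_j*(y-\lambda y'\circ F)=0$ for all $j$. By Lemma 2, all moments of this finitely supported difference vanish. Hence $y=\lambda y'\circ F$. The hypothesis for $h=1$ gives $|\lambda|=1$. ∎

**Corollary 1.** *Consider a compact set of nonnegative images in a finite frame. Every continuous function on it that agrees on congruent images is a uniform limit of fully-connected ReLU networks applied to finitely many features $\|h_i(\mathcal L)y\|_1$.*

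*Proof of Corollary 1.* These features separate the congruence classes. Apply the Stone–Weierstrass theorem and the density of ReLU networks among continuous functions on compact sets [21]. ∎

These models are instances of TIGraNet on a sufficiently padded grid, with one spectral layer and a pooling layer that retains all nodes.

## 7 Simulation of equivariant networks

Corollary 1 gives no bound on the size of the network. We now show that a few more layers give exact and efficient representations.

### 7.1 Image model and main result

Let $\mathcal X_n$ be the set of images whose support has diameter at most $n$. Their positions and intensities are arbitrary. Let $\Omega=\{x\in\mathbb Z^d:|x|\le3n\}$.

**Definition 1.** A *target* is one of the following:

- an invariant map $\Phi:\mathcal X_n\to\mathbb R^k$, so that $\Phi(y\circ g)=\Phi(y)$ for $g\in\mathcal G$;
- an equivariant map from $\mathcal X_n$ to images, so that $\Phi(y\circ g)=\Phi(y)\circ g$, where $\Phi(y)$ is supported within distance $n$ of the support of $y$.

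A fully-connected ReLU network $\mathcal N$ *computes* $\Phi$ if it maps $y|_\Omega$ to $\Phi(y)$, respectively $\Phi(y)|_\Omega$, for every $y\in\mathcal X_n$ supported in $|x|\le2n$. Its width counts the input and output layers.

The layers of $\mathcal N$ need not have any symmetry. Since $\mathcal N$ is Lipschitz, there is $\Lambda\ge1$ such that, on $\mathcal X_n$,
$$\|\Phi(0)\|_\infty\le\Lambda,\qquad\|\Phi(y)-\Phi(0)\|_\infty\le\Lambda\|y\|_1.$$

**Theorem 2.** *There are constants $C$ and $n_0$, depending only on the graph, such that the following holds for $n\ge n_0$. If a target $\Phi$ is computed by a network $\mathcal N$ of depth $D$ and width $K$, then some isotropic network with*
$$\text{depth}\le D+C,\qquad\text{width}\le CK,\qquad\text{reach}\le Cn$$
*equals $\Phi$ on all of $\mathcal X_n$. Its weights are either weights of $\mathcal N$, up to sign, or at most $\Lambda n^C$ in absolute value.*

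The network selects a few pixels near the barycenter of the image. It copies the whole image into the channels of each of them, in one pose per pixel. It then runs $\mathcal N$ on these channels and writes the result back.

### 7.2 Recognition of a pixel from its neighbors

To select pixels we use the $W$-invariant map
$$\varphi(v)=\Big(|v|^2,\ \Big(\sum_sw(s)|v+s|^{2l}\Big)_{1\le l\le2|S|}\Big).$$

**Lemma 4.** *There is a nonzero polynomial $Q$ such that $Q(v)\ne0$ and $\varphi(v')=\varphi(v)$ imply $v'\in Wv$.*

*Proof of Lemma 4.* The moments in $\varphi(v)$ determine the measure $\sum_sw(s)\delta_{|v+s|^2}$. Include in $Q$ the factors $|v+s|^2-|v+s'|^2$ for $s\ne s'$, so that its atoms are distinct. There is then a weight-preserving permutation $\pi$ of $S$ with
$$|v'|^2=|v|^2,\qquad|v'+\pi s|^2=|v+s|^2\quad(s\in S).\tag{7}$$
Subtracting the first equation makes the others linear. Some $d$ of them give $v'=A_\pi v$, where the affine map $A_\pi$ depends only on $\pi$.

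If an equation in (7) fails to hold identically for $v'=A_\pi v$, include the difference of its sides as a factor of $Q$. This excludes $\pi$. Otherwise, $v=0$ shows that $A_\pi$ is linear, and $v=-s$ shows that $A_\pi s=\pi s$. Hence $A_\pi\in W$. ∎

### 7.3 Construction of the network

*Proof of Theorem 2.* Let $y\in\mathcal X_n$ be nonzero, and put
$$m=\|y\|_1,\qquad c=\frac1m\sum_z|y(z)|\,z.$$
The support of $y$ lies within distance $n$ of $c$. All estimates below are uniform in $y$, and $n$ is large.

**Step 1: masks and gates.** Let $M_1=\lceil5n/\varepsilon\rceil$ and compute the channel $\omega=(\kappa_0^{M_1}*|y|)_+$. It is at least $m/2$ on the inner window $|x-c|\le4n$. It vanishes outside an outer window $|x-c|\le R$, where $4n\le R=O(n)$.

Let $M=\lceil3R/\varepsilon\rceil$, and write $\kappa_j=\kappa_j^M$. The channel $\mu=\kappa_0*|y|$ satisfies
$$\mu(x)=m\big(1+O(n^{-\infty})\big)\qquad(|x-c|\le2R).$$
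In this region we call $u/\mu$ the *relative value* of a channel $u$.

We can apply any pixelwise ReLU network to relative values, by replacing each bias with that multiple of $\mu$. Applying $P$ to a channel with polynomially bounded relative values applies $P$ to those values, up to $O(n^{-\infty})$. We do this twice in succession, so the estimates remain valid on the outer window. Our pixelwise maps on relative values have polynomial Lipschitz constants, so errors $O(n^{-\infty})$ remain of that order.

For a channel $u$ with relative value $t$, define
$$\operatorname{mask}(t)=\big(\min\{3u-\mu,\ \mu,\ 4\omega\}\big)_+ .$$
This channel is exactly zero outside the outer window, and at pixels of that window where $t\le1/3$. It equals $\mu$ at pixels of the inner window where $t\ge2/3$.

For $a\ge0$, let $\operatorname{clip}(u;a)=\max\{-a,\min\{u,a\}\}$. If a mask $\mu\mathbf 1_U$ is available and $|u|\le\lambda m$ on $U$, then
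$$\operatorname{clip}(u;2\lambda\mu\mathbf 1_U)=\mathbf 1_Uu.\tag{8}$$
Approximate computations thus yield exact multiplication by indicators.

**Step 2: distance to the barycenter.** By Lemma 1, the relative value of $\kappa_1*|y|$ is $q+O(n^{-\infty})$, where
$$q(x)=|x-c|^2+V$$
and $V=O(n^2)$ does not depend on $x$. With $v=x-c$, we have $q(x+s)-q(x)=2\langle v,s\rangle+|s|^2$. By (1) and the evenness of $w$, we get $Pq=q+d$ and
$$P(q^2)-(q+d)^2=4|x-c|^2+\sum_sw(s)|s|^4-d^2.$$
The unknown $V$ has disappeared. On an interval of length $O(n^2)$, a piecewise linear function with $O(n^2)$ pieces approximates the square to any fixed accuracy. We therefore obtain the relative value $|x-c|^2$, to any fixed accuracy, with $O(n^2)$ channels.

**Step 3: reference pixels.** The network has several parallel branches, each associated with a point $c_0\in[0,1]^d$. Let $H$ be the stabilizer of $c_0$ in $\mathcal G$, so that $|H|\le|W|$, and put $J=2|W|$. Choose a box of pixels $B=b_0+\{0,\dots,2J\}^d$ such that
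$$Q(b-c_0)\ne0,\qquad\operatorname{dist}(gb,b_0)>\operatorname{dist}(b,b_0)\tag{9}$$
for all $b\in B$ and $g\in H\setminus\{1\}$. Here $\operatorname{dist}$ counts hops in the graph.

Such a box exists. The excluded $b_0$ lie on finitely many algebraic hypersurfaces, or within bounded distance of the fixed spaces of the elements $g\ne1$, so they have density zero. By (9), each orbit $Hb$ has $|H|$ points.

Choose $\delta\in(0,1)$ such that distinct points of $\mathcal Gc_0$ are more than $6\delta$ apart, and $Q$ has no zero within $4\delta$ of any $b-c_0$. Let $r$ be the distance from $c$ to $\mathcal Gc_0$. Call the branch *valid* if $r<2\delta$, and *active* if $r<\delta$. By compactness of $\mathbb R^d/\mathbb Z^d$, there is a finite set of branches, depending only on $w$, of which at least one is active for every $c$. We fix this set and describe one branch.

For $b\in B$, put
$$u_b(v)=\min\Big\{4\delta,\ \min_{A\in W}|v-A(b-c_0)|\Big\}.$$
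By Lemma 4, $u_b$ is constant on the fibers of the proper map $\varphi$. It is therefore a continuous function of $\varphi(v)$, which we extend continuously to the ambient space.

The vector $\varphi(x-c)$ is obtained from $|x-c|^2$ by taking powers and applying $P$. Moreover, $u_b=4\delta$ outside a fixed ball, and Step 2 detects when $x-c$ is well outside that ball. We thus need to approximate only fixed continuous functions on fixed compact sets. By [21], a subnetwork of constant size yields a relative value $t_b$ with
$$|t_b(x)-u_b(x-c)|\le\delta/3$$
on the outer window. Define
$$\chi_b=\operatorname{mask}\big(2-t_b/(2\delta)\big),\qquad\chi_*=\operatorname{mask}\big(2-t_{b_0}/\delta\big).$$

For each $A\in W$, exactly one $g\in\mathcal G$ has linear part $A$ and satisfies $gb=x$. It maps $c_0$ to $x-A(b-c_0)$. Consequently,
$$u_b(x-c)=\min\Big\{4\delta,\ \min_{g:\,gb=x}|c-gc_0|\Big\}.\tag{10}$$
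If the branch is not valid, (10) gives $\chi_*\equiv0$.

If it is valid, equivariance lets us replace $y$ by a congruent image with $|c-c_0|=r$. Then (10) equals $r$ on $Hb$ and $4\delta$ elsewhere. Therefore $\chi_b=\mu\mathbf 1_{Hb}$, and $\chi_*$ is supported in $Hb_0$. If the branch is active, then $\chi_*=\mu\mathbf 1_{Hb_0}$. In Steps 4 and 5 we assume that the branch is valid and that $y$ is in this position.

**Step 4: masks of all orbits.** By Lemma 1 and the $W$-invariance of $a_j$, the relative value of $\kappa_j*\chi_b$ on the outer window is
$$\sum_{g\in H}a_j(gx-b)+O(n^{-\infty}).$$
By Lemma 2, fixed linear combinations give, to the same accuracy, the integers
$$\pi_\alpha(x)=\sum_{g\in H}(gx)^\alpha$$
for all monomials of degree at most $J$. These integers are constant on $H$-orbits. They separate orbits, because two orbits contain at most $J$ points, on which such polynomials interpolate arbitrary values.

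Every orbit $O$ that meets $\Omega$ lies in the inner window. For each of them we obtain
$$\operatorname{mask}\Big(1-\sum_\alpha|\pi_\alpha(x)-\pi_\alpha(O)|+O(n^{-\infty})\Big)=\mu\mathbf 1_O.$$
This uses $O(n^d)$ channels in total.

**Step 5: reading and writing the image.** Let $O$ be such an orbit and let $x\in O$. For each $x'\in O\setminus\{x\}$, choose a coordinate $l$ with $x_l\ne x'_l$. The product of the factors $(z_l-x'_l)/(x_l-x'_l)$ has degree less than $J$ and polynomially bounded coefficients. It equals $\mathbf 1_{z=x}$ on $O$.

Expand this product by Lemma 2, and replace $a_j$ by $\kappa_j$. As $x$ and $z$ range over $O$, the resulting values form a matrix $I+O(n^{-\infty})$ of bounded size. Multiplying by its inverse gives polynomially bounded coefficients, independent of $y$, with
$$\sum_{j\le J}\sum_{b\in B}\gamma^x_{j,b}\,\kappa_j(z-b)=\mathbf 1_{z=x}\qquad(z\in O).\tag{11}$$
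This identity is exact.

Let $\mathcal K_j$ be convolution with $\kappa_j$. Let $C_b$ be $P^{\operatorname{dist}(b,b_0)}$ divided by its positive $(b_0,b)$ entry. By (9), for $g,g'\in H$ the entry of $C_b$ at $(gb_0,g'b)$ is $\mathbf 1_{g=g'}$. Define
$$\mathcal R_x=\sum_{j,b}\gamma^x_{j,b}\;\mathbf 1_{Hb_0}\,C_b\,\mathbf 1_{Hb}\,\mathcal K_j\,\mathbf 1_O.$$
By (11), every signal $f$ satisfies
$$(\mathcal R_xf)(gb_0)=f(gx)\qquad(g\in H),\tag{12}$$
and $\mathcal R_xf$ vanishes off $Hb_0$. Filters are symmetric, so the transpose of $\mathcal R_x$ is obtained by reversing the factors. By (8), both operators are implemented with a constant number of layers and channels. In the applications below, all values that must pass a gate are at most $\Lambda n^{O(1)}m$.

Compute $\mathcal R_xy$ for every $x\in\Omega$. By (12), the channels at $gb_0$ now hold $(y\circ g)|_\Omega$. The image $y\circ g$ is supported within $n+2$ of $c_0$, hence in $|x|\le2n$. Apply $\mathcal N$ pixelwise.

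In the invariant case, every pixel of $Hb_0$ now holds $\Phi(y)$. In the equivariant case, the output channel $o_x$ satisfies $o_x(gb_0)=\Phi(y)(gx)$. Choose a representative $x_O\in O\cap\Omega$ of each orbit. Since $\Phi(y)$ is supported in $\Omega$, transposing (12) gives
$$\sum_O\frac{|O|}{|H|}\,\mathcal R_{x_O}^To_{x_O}=\Phi(y).\tag{13}$$

**Step 6: merging the branches.** In the equivariant case, clip the left side of (13) at the level $2\Lambda(\kappa_0*\chi_*)_+$. In the invariant case, subtract $\Phi(0)$ from the output of $\mathcal N$ and clip at $2\Lambda\chi_*$. Then sum over the pixels, treating positive and negative parts separately, and divide by $|H|$.

Call the result $v_i$ in branch $i$. A branch that is not valid returns zero. In a valid branch, each entry of $v_i$ lies between zero and the corresponding entry of $\Phi(y)-\Phi(0)$. In an active branch, the clipping level is at least $\Lambda m$ on $\Omega$, respectively on $Hb_0$, so $v_i=\Phi(y)-\Phi(0)$. These statements are unaffected by the change of position made in Step 3. Since some branch is active, we have, entry by entry,
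$$\Phi(y)=\Phi(0)+\max_i(v_i)_+-\max_i(-v_i)_+ .$$
For $y=0$ all masks vanish, and the formula still holds.

**Size.** The number of branches is constant. Each contains one copy of $\mathcal N$, which uses filters of degree zero, and a constant number of other layers, of degree $O(n)$. The additional channels number $O(n^d)=O(K)$, because $K\ge|\Omega|$. The additional weights come from Lemma 1, the interpolation of the square, the integers $\pi_\alpha(O)$, the coefficients in (11), the clipping levels, $\Phi(0)$ and fixed constants. All are at most $\Lambda n^C$. ∎

## 8 Influence of the receptive field

The simulation looks at the entire image even when the target is local. We show that this cannot be avoided. Let $d=2$ and consider
$$F(y)=\sum_x\sum_{i=1}^2|y(x+e_i)-2y(x)+y(x-e_i)|.$$
This is one group-convolutional layer with a three-tap filter, followed by pooling. It is invariant to the isometries of the square grid.

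### 8.1 Lower bound

**Theorem 3.** *Let $n$ be a positive multiple of $20$. There are $n\times n$ images $y,y'$ with values in $\{0,1,2\}$ such that*
$$F(y')-F(y)=n^2/40$$
*and the following holds. Consider any network built from pixelwise maps and convolutions whose kernels are invariant under a quarter turn. If its receptive field lies in a square of radius $\rho<n/8$, then it produces the same multiset of pixel feature vectors on $y$ and $y'$.*

*Proof of Theorem 3.* We use the coloring $\ell(x)=x_1+2x_2\bmod5$, familiar from perfect Lee codes [22]. The quarter turn $(x_1,x_2)\mapsto(-x_2,x_1)$ multiplies $\ell$ by $2$, which cycles the four nonzero residues. A kernel invariant under this turn therefore has the same sum over each of these four classes. Its action on signals $a\circ\ell$ commutes with every permutation of the five entries of $a$. The same is true of pixelwise maps.

Consequently, the textures
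$$t_0=(0,1,2,2,1)\circ\ell,\qquad t_1=(0,1,1,2,2)\circ\ell$$
produce the same distribution of feature vectors over a period. However, the horizontal and vertical terms of $F$, summed over the five residues, are $4$ and $12$ for $t_0$, and $8$ and $10$ for $t_1$.

We now cut these textures so that the boundary effects cancel. Put $k=n/4$, $I_1=[0,k)$ and $I_2=[2k,4k)$. Let $y$ equal $t_0$ on $I_1\times I_1$ and $I_2\times I_2$, equal $t_1$ on $I_1\times I_2$ and $I_2\times I_1$, and vanish elsewhere. Define $y'$ by exchanging $t_0$ and $t_1$.

Let $f$ be a function of a window of side $2\rho+1\le k$ that vanishes on the zero window. Such a window meets at most one patch. Let $N_t(a,b)$ be the sum of $f$ over all windows of the patch $t\,\mathbf 1_{I_a\times I_b}$.

In each coordinate, classify a window by its position modulo $5$ and by the part of it that lies in the interval. The classes for $I_2$ are those for $I_1$, together with $k$ interior positions that are evenly distributed modulo $5$. Hence
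$$N_t(2,2)-N_t(1,2)-N_t(2,1)+N_t(1,1)=k^2\bar f(t),$$
where $\bar f(t)$ is the mean over a period. The sum of $f$ over $y'$ minus its sum over $y$ is therefore
$$k^2\big(\bar f(t_1)-\bar f(t_0)\big).$$

If $f$ is the indicator of a given feature vector, other than the background one, this is zero. The background vector occurs infinitely often for both images. If $f$ is the summand of $F$, the difference is $k^2(18-16)/5=n^2/40$. ∎

On the 4-nn and 8-nn grids, every isotropic network of reach below $n/8$ thus errs on $F$ by at least $n^2/80$, whatever its depth, width or activation. Theorem 2 computes $F$ exactly with constant depth and reach $O(n)$. The reach needed for $F$ is therefore $\Theta(n)$.

### 8.2 Discussion

Zero padding is essential for the positive results. On a torus whose side is a multiple of five, the textures $t_0$ and $t_1$ are indistinguishable at any reach, although $F$ separates them.

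Theorem 1 also delimits the quasi-equivariance studied in [1]. If a nonnegative image is rotated by an arbitrary angle and resampled, some filter statistic changes, unless the result is congruent to the original. Exact invariance for all filters therefore stops at graph isometries. On the other hand, Theorem 2 shows that whatever robustness to rotation a $\mathcal G$-invariant ReLU network achieves, an isotropic network achieves as well.

Our results concern representation and make no claim about training. Theorem 1 gives no bound on the filter degree. Theorem 2 uses the ReLU layers of [2] in place of dynamic pooling, and its constants are large. It compares channels with fully-connected units, so a group-convolutional network with $k$ channels is simulated with $O(kn^d)$ channels.

## 9 Conclusion

We have shown that isotropic graph filters lose no information about zero-padded nonnegative images. One spectral layer and the statistical layer determine the image up to a graph isometry. With a constant number of additional ReLU layers, these filters reproduce any invariant or equivariant network exactly. Unlike oriented filters, they may need a receptive field proportional to the whole image to do so, and a receptive field of that order is always sufficient.
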